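# GAUSSIAN COMPRESSIVE SENSING OF IMAGES WITH MOVING EDGES: EACH EDGE PARAMETER COUNTS TWICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Least squares recovers a signal in a $K$-dimensional subspace from $n$ noisy Gaussian measurements with mean square error (MSE) about $K/(n-K)$ times the noise variance $\sigma^2$. We find the corresponding law for $K$-parameter families of images with moving edges, which are neither convex nor differentiable. Consider binary images whose edge is the graph of a function from any $K$-dimensional linear space, and let $n\ge 2K+\max(2\varepsilon K,32)$. At every noise level, the minimax MSE is
$$\sigma^2\,\frac{2K}{n-2K}\,\big(1+O_\varepsilon(n^{-1/2})\big),$$
where the implied constant depends neither on $K$ nor on the space. The same formula holds as $\sigma\to0$, at almost every parameter, for scenes of moving and occluding regions whose squared distances are comparable to parameter distances. It holds both in pixel space and in the feature space of a polynomial kernel. With fewer than $2K$ measurements, no estimator has bounded noise amplification. These results are cases of a theorem for signal families that are invariant under shifts and dilations, exactly or at small scales, with $2K$ replaced by a scaling dimension. The optimal estimator is a posterior mean that uses the family and $\sigma$. We make no claim about its running time.

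***Index Terms***: Compressive sensing, Image manifolds, Noise sensitivity, Kernel methods.

## 1. INTRODUCTION

Qi and Hughes [1] call a signal "nonlinearly $K$-sparse" when $K$ underlying parameters determine it. Their leading example is a rendered face that varies with pose and lighting. They map such signals to a kernel feature space, fit a $d$-dimensional subspace there, and apply least squares to about $2d$ random measurements. In their error analysis, the part of the signal outside the subspace acts as noise. For a subspace, the effect of noise is known exactly. With $n>d+1$ standard Gaussian measurements and noise variance $\sigma^2$, the MSE is $\sigma^2d/(n-d-1)$.

The subspace is only a stand-in for the family of signals, so we would like to know what replaces $d$ when the family itself is used. For a smooth manifold, the tangent plane suggests $d=K$. However, images with moving edges have no tangent plane [2, 3]. As an illustration, the steps $f_\theta=\mathbf 1_{[0,\theta]}$ satisfy $\|f_\theta-f_{\theta'}\|^2=|\theta-\theta'|$, and their increments over disjoint intervals are orthogonal. Magnification never makes this curve look straighter. With $K$ parameters, $|\theta-\theta'|$ becomes a norm that depends on the shapes and motions of all the edges, and every $K$-dimensional subspace of $L^1$ can occur.

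In this paper, we show that this geometry has almost no effect on the optimal error. The family behaves like a subspace of dimension $2K$. More generally, a parameter that changes the image smoothly counts once, and a parameter that moves an edge counts twice.

Earlier results do not determine this constant. Manifold embedding bounds such as [4] need positive reach, which these families lack. Covering arguments apply to arbitrary priors [5], but lose unspecified factors. Dimension thresholds for noiseless uniqueness are studied in [6] and, as hitting problems for Gaussian fields, in [7, 8]. Formulas of the form $D/(n-D)$ are known for convex recovery programs, where $D$ is a squared Gaussian width [9]. Wu and Verdú [10] obtained such a formula by the replica method for signals with independent entries. The replica prediction was proved for those signals in [11, 12], and for a class of random generative networks in [13]. These proofs use convexity, or independence in the prior, and our families have neither. For one jump observed in white noise, exact constants for estimating its location are classical [14, 15]. We know of no earlier sharp result for many coupled edge parameters.

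The key idea is that a change of noise level can be undone by dilating the parameters. The dilation multiplies volume by a known factor. This fixes the correlation between the noise and the fitted measurements, and Gaussian integration by parts converts that correlation into the reconstruction error. The link between scaling and estimation error underlies [16]. Posterior symmetry, concentration of the log-partition function and integration by parts are standard in the analysis of Bayesian inference, and [12] uses them to relate measurement error to signal error for independent entries. What is new here is that scale invariance closes the argument, with bounds that are uniform over all geometries.

We define the model and the estimator in Section 2, check the assumptions on image families in Section 3, and state and prove the results in Section 4.

## 2. SIGNAL RECOVERY FROM CS MEASUREMENTS OF A NON-DIFFERENTIABLE FAMILY

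Let $\mathcal H$ be a real separable Hilbert space, such as a space of images or a feature space. Let $W$ consist of $n$ independent white noises on $\mathcal H$. Thus $Wx\in\mathbb R^n$ is centered Gaussian and linear in $x$, with $\mathbb E\,Wx\,(Wx')^T=\langle x,x'\rangle I_n$. In finite dimensions, $W$ is a matrix of i.i.d. $\mathcal N(0,1)$ entries. Given a known family $\{f_\theta:\theta\in\Theta\}\subset\mathcal H$ with $\Theta\subseteq\mathbb R^K$, we observe
$$M=Wf_\theta+\sigma z,$$
where $z\sim\mathcal N(0,I_n)$ is independent of $W$. An estimator may use $M$, $W$ and $\sigma$.

Give the parameters exponents $H_1,\dots,H_K\in(0,1]$. A smooth parameter has $H_i=1$ and an edge parameter has $H_i=1/2$. Put
$$\rho(u)=\sum_i|u_i|^{2H_i},\qquad \delta_au=(a^{1/H_i}u_i)_{i\le K},\qquad D=\sum_i\frac1{H_i}.$$
The dilation $\delta_a$ multiplies $\rho$ by $a^2$ and volume by $a^D$. We call $D$ the *dimension*, and note that $D\ge1$. We always assume that, for some finite $A$,
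$$A^{-1}\rho(\theta-\theta')\le\|f_\theta-f_{\theta'}\|^2\le A\,\rho(\theta-\theta').\tag{1}$$
By Kolmogorov's criterion, we may then take $\theta\mapsto Wf_\theta$ to be continuous.

We call the family **homogeneous** if $\Theta=\mathbb R^K$ and
$$\|f_\theta-f_{\theta'}\|^2=\psi(\theta-\theta'),\qquad \psi(\delta_au)=a^2\psi(u).$$

Now let $\Theta$ be a compact cube. An interior point $\theta$ is **regular** if there is a function $\psi_\theta$ such that
$$\lim_{a\to0}a^{-2}\|f_{\theta+\delta_au}-f_{\theta+\delta_av}\|^2=\psi_\theta(u-v)\quad\text{for all }u,v\in\mathbb R^K.\tag{2}$$
We call the family **locally homogeneous** if almost every point is regular. A limit of Gram kernels is a Gram kernel, so $\psi_\theta$ defines a homogeneous family, the *tangent family* at $\theta$.

Our estimator is the posterior mean under a flat prior:
$$\hat f=\frac{\int_\Theta f_u\,w(u)\,du}{\int_\Theta w(u)\,du},\qquad w(u)=\exp\Big(-\frac{|M-Wf_u|^2}{2\sigma^2}\Big).\tag{3}$$
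We write $W\hat f$ for the same weighted average of the vectors $Wf_u$.

As in [1], the disturbance may instead be a mismatch between signal and model. We call a unit vector $\gamma$ **normal** at $\theta$ if $\langle\gamma,f_u-f_\theta\rangle=o(\|f_u-f_\theta\|)$ as $u\to\theta$.

### 2.1. Avoiding the Preimage Problem

If $\mathcal H$ is a feature space, $\hat f$ need not be the feature vector of any image. We can instead draw one parameter with density proportional to $w$ and return its image. Eq. (10) and Lemma 2 below show that this doubles the MSE in $\mathcal H$. The factor is exact for homogeneous families and holds as $\sigma\to0$ at regular points.

## 3. EXAMPLE FAMILIES

**Horizon images.** Let $\varphi_1,\dots,\varphi_K\in L^1[0,1]$ be linearly independent, for example splines or trigonometric polynomials. On the strip $[0,1]\times\mathbb R$, let
$$f_\theta(x)=\mathbf 1\Big\{x_2\le\sum_j\theta_j\varphi_j(x_1)\Big\}-\mathbf 1\{x_2\le0\}.$$
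This family is homogeneous, with $\psi(u)=\|\sum_ju_j\varphi_j\|_{L^1}$ and $D=2K$.

**Moving and occluding regions.** Let $B_1(\theta),\dots,B_J(\theta)$ partition the unit square, and let $f_\theta=\sum_jc_j\mathbf 1_{B_j(\theta)}$ for fixed bounded patterns $c_j(x)$. Assume that each $B_j(\theta)\triangle B_j(\theta')$ has area $O(|\theta-\theta'|)$, and that the lower bound in (1) holds with every $H_i=1/2$. No smoothness of the boundaries is needed.

Let $d_{ij}[B]$ be the integral of $(c_i-c_j)^2$ over $B(\theta)\triangle B(\theta')$. Then
$$\|f_\theta-f_{\theta'}\|^2=\tfrac12\sum_{i<j}\big(d_{ij}[B_i]+d_{ij}[B_j]-d_{ij}[B_i\cup B_j]\big).$$
Kirchheim's theorem [17] states that a Lipschitz map $h$ from a cube into a Banach space has, at almost every $\theta$, a seminorm $N$ with
$$\|h(\theta+u)-h(\theta+v)\|=N(u-v)+o(|u|+|v|).$$
Applying it to each term, in a weighted $L^1$ space, gives (2). So the family is locally homogeneous with $D=2K$.

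Every unit vector $\gamma$ is normal. Indeed, $f_u-f_\theta$ is supported on a set $E$ whose area tends to zero, and $|\langle\gamma,f_u-f_\theta\rangle|\le\|\gamma\mathbf 1_E\|\,\|f_u-f_\theta\|$.

**Feature space.** Let $\Phi$ be the feature map of $\kappa(\langle x,y\rangle)$, where $\kappa(t)=(t+c)^q$, $c>0$ and $q\ge1$ is an integer. For the preceding family, $\langle f_\theta,f_\theta-f_{\theta'}\rangle=O(|\theta-\theta'|)$. Taylor's formula therefore gives
$$\|\Phi(f_\theta)-\Phi(f_{\theta'})\|^2=\kappa'(\|f_\theta\|^2)\,\|f_\theta-f_{\theta'}\|^2+O(|\theta-\theta'|^2).$$
The left side is also at least $\kappa'(0)\|f_\theta-f_{\theta'}\|^2$. Hence $\Phi(f_\theta)$ is locally homogeneous with $D=2K$. Testing against the vectors $\Phi(x)$, whose span is dense, shows that every unit vector is again normal. Here $W$ is Gaussian in feature space, as in the theorem of [1].

**Pose and lighting.** Let $f_{s,t}(x)=\alpha(s,t,x)\mathbf 1\{\varphi(s,x)>0\}+\beta(s,t,x)$ on the unit square, with $s\in\mathbb R^{K_1}$, $t\in\mathbb R^{K_2}$ and $C^1$ functions $\alpha,\beta,\varphi$. Suppose that the contour $\Gamma=\{\varphi(s,\cdot)=0\}$ avoids the border and that $\nabla_x\varphi\ne0$ on it. Assume (1), with exponent $1/2$ for $s$ and $1$ for $t$.

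A parameter change $(a^2u,av)$ sweeps a band of area $O(a^2)$. The image changes by $\pm\alpha+o(1)$ on the band and by $a\,\partial_tf\cdot v+o(a)$ off it. The coarea formula gives (2) at every interior point, with
$$\psi_{s,t}(u,v)=\int_\Gamma\alpha^2\,\frac{|\partial_s\varphi\cdot u|}{|\nabla_x\varphi|}+\|\partial_tf\cdot v\|^2 .$$
Thus $D=2K_1+K_2$. In this model, two pose angles and one lighting angle give $D=5$.

## 4. ERROR ANALYSIS OF OUR ESTIMATOR

For a random variable, $\|\cdot\|_p$ denotes the $L^p$ norm.

**Theorem 1.** *Consider a homogeneous family of dimension $D$, and let $n>D+6$. There is a finite number $S_n(\psi)$ such that, for every $\sigma>0$ and every $\theta$,*
$$\mathbb E\|\hat f-f_\theta\|^2=\inf_{\tilde f}\sup_{\theta'}\mathbb E_{\theta'}\|\tilde f-f_{\theta'}\|^2=\sigma^2S_n(\psi),\tag{4}$$
*where the infimum is over all estimators. Suppose further that $0<\varepsilon\le1$ and*
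$$n\ge D+\max(\varepsilon D,32).\tag{5}$$
*Then, for an absolute constant $C$,*
$$\Big|\frac{n-D}{D}\,S_n(\psi)-1\Big|\le e^{C/\varepsilon}\,n^{-1/2},\tag{6}$$
$$\Big\|\frac{n-D}{D}\cdot\frac{\|\hat f-f_\theta\|^2}{\sigma^2}-1\Big\|_2\le e^{C/\varepsilon}\,D^{-1/4}.\tag{7}$$

**Theorem 2.** *Consider a locally homogeneous family of dimension $D$. Fix $n$ and let $\sigma\to0$.*

*(a) If $n>D+6$ and $\theta$ is regular, then $\sigma^{-2}\mathbb E\|\hat f-f_\theta\|^2\to S_n(\psi_\theta)$. If instead $M=Wy$, where $y=f_\theta+\sigma\gamma$ and $\gamma$ is a fixed normal unit vector, then $\sigma^{-2}\mathbb E\|\hat f-y\|^2\to1+S_n(\psi_\theta)$.*

*(b) If $n>D$ and $\theta$ is regular, then $\sigma^{-2}\mathbb E|W\hat f-Wf_\theta|^2\to D$.*

*(c) Let $\theta$ be uniform on any cube $Q\subseteq\Theta$. For arbitrary estimators $\tilde f$,*
$$\liminf_{\sigma\to0}\frac{\mathbb E\|\tilde f-f_\theta\|^2}{\sigma^2}\ \ge\ \begin{cases}\mathbb E\,S_n(\psi_\theta)&\text{if }n>D+6,\\ D/(n+1-D)&\text{if }n\ge D,\\ \infty&\text{if }n<D.\end{cases}$$

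We note that the bounds (6) and (7) involve neither $\psi$ nor $A$. The first is useful for every $K$ once $n$ is large. The second says that for large $K$ the realized error is also close to its prediction. Taking $\varepsilon=8C/\log D$ shows that both bounds tend to zero as $D\to\infty$ with only $O(D/\log D)$ measurements beyond $D$. For edge families, part (a) gives a total error of about $n/(n-2K)$ times the squared mismatch. This is the counterpart of the subspace bound in [1].

### 4.1. Rescaling

Fix the true parameter $\theta$. On $U=\{u:\theta+\delta_\sigma u\in\Theta\}$, define
$$g(u)=\frac{f_{\theta+\delta_\sigma u}-f_\theta}{\sigma},\quad X(u)=Wg(u),\quad Z=\frac{M-Wf_\theta}{\sigma},\quad R(u)=Z-X(u).$$
The map $g$ satisfies (1), and $g(0)=0$. In the mismatch case, $Z=W\gamma$. Measurement noise has the same form if we adjoin to $\mathcal H$ an orthogonal unit vector $\gamma$. In these coordinates the posterior density is
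$$\pi(u)=I^{-1}e^{-|R(u)|^2/2},\qquad I=\int_Ue^{-|R(u)|^2/2}\,du .$$
Let $u_0=0$, and let $u_1,u_2$ be conditionally independent draws from $\pi$. Expectations include these draws. We abbreviate $g(u_j),X(u_j),R(u_j)$ to $g_j,X_j,R_j$, so that $R_0=Z$. Then
$$\frac{\|\hat f-f_\theta\|^2}{\sigma^2}=\mathbb E\big[\langle g_1,g_2\rangle\mid W,Z\big],\qquad \frac{|W\hat f-Wf_\theta|^2}{\sigma^2}=\mathbb E\big[X_1\cdot X_2\mid W,Z\big].\tag{8}$$

The first lemma is crude, and serves only to justify limits.

**Lemma 1.** *Let $0\le2p<n-D$, and let the domain $U$ be any measurable set that contains a cube of side $b$ with a corner at $0$. Then $\mathbb EI$, $\mathbb EI^{-1/2}$ and*
$$\mathbb E\big[(1+\rho(u_1))^{p/3}e^{|R_1|^2/12}\big]$$
*are bounded in terms of $n,p,b,A$ and the exponents alone.*

*Proof.* Let $N=\int_U(1+\rho)^pe^{-|R|^2/4}\,du$, so that $N\ge I$. We have
$$\mathbb Ee^{-|R(u)|^2/4}=\big(1+\tfrac12\|\gamma-g(u)\|^2\big)^{-n/2}=O\big((1+\rho(u))^{-n/2}\big).$$
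The volume of $\{\rho\le t\}$ is proportional to $t^{D/2}$, so $\mathbb EN$ is bounded.

Let $B$ be the part of the corner cube where $A\rho\le1/100$. There $\|\gamma-g\|^2\le1.21$, so $\mathbb Ee^{|R(u)|^2/4}\le3^{n/2}$. Jensen's inequality on $B$ gives $\mathbb EI^{-1/2}\le|B|^{-1/2}3^{n/2}$. By the inequalities of Jensen and Hölder, the last quantity in the lemma is at most
$$\mathbb E(N/I)^{1/3}\le(\mathbb EN)^{1/3}(\mathbb EI^{-1/2})^{2/3}.\qquad\square$$

For a homogeneous family, $U=\mathbb R^K$ and $\|g(u)-g(v)\|^2=\psi(u-v)$. The laws in (8) therefore do not depend on $\theta$ or $\sigma$. We define $S_n(\psi)=\mathbb E\langle g_1,g_2\rangle$, which is finite for $n>D+6$ by Lemma 1.

**Lemma 2.** *Let $\theta$ be regular, let $\gamma$ be normal, and let $\sigma\to0$. If $n>D$, then $\mathbb EX_1\cdot X_2$ converges to its value for the tangent family with measurement noise. If $n>D+6$, the same holds for $\mathbb E\langle g_1,g_2\rangle$ and $\mathbb E\|g_1\|^2$, and $\mathbb E\langle\gamma,g_1\rangle\to0$.*

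*Proof.* By (2), $\langle g(u),g(v)\rangle$ converges to the Gram kernel of the tangent family. By normality, $\langle\gamma,g(u)\rangle\to0$. Both limits are locally uniform by (1). Kolmogorov's tightness criterion then shows that $(Z,X)$ converges in law, uniformly on compact sets, to the corresponding pair for the tangent family.

The sets $U$ exhaust $\mathbb R^K$, so the posterior conditioned on any fixed cube converges jointly with $(Z,X)$. By Lemma 1 with some $p>0$, the expected posterior mass outside a large cube is uniformly small. Hence $(u_1,u_2,X_1,X_2)$ converges in law. Lemma 1 makes $X_1\cdot X_2$ uniformly integrable. With $p>3$, it does the same for the other three quantities. $\square$

### 4.2. Homogeneous Families

In this subsection the family is homogeneous, $n>D$, and $Z$ is independent of $X$. Put
$$\ell(u)=Z\cdot X(u)-\tfrac12|X(u)|^2,\qquad F=\log\int e^{\ell(u)}du .$$
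Then $\pi(u)=e^{\ell(u)-F}$ and $\pi(0)=e^{-F}$. Since $F=\log I+|Z|^2/2$, Lemma 1 shows that $F$ has all moments. We also write
$$\psi_{jk}=\psi(u_j-u_k),\qquad T=Z\cdot X_1,\qquad V=|X_1|^2 .$$

The next lemma is the usual symmetry between the truth and posterior samples. We prove it because our prior has infinite mass.

**Lemma 3.** *The joint law of the variables $R_j$, $\pi(u_j)$ and $u_j-u_k$, for $j,k\in\{0,1,2\}$, is invariant under permutations of the indices.*

*Proof.* For fixed $v$, let $R^v=R(v+\cdot)$, so that
$$R^v(u)=\big(Z-X(v)\big)-\big(X(v+u)-X(v)\big).$$
Given $X$, weighting the law of $Z$ by $e^{\ell(v)}$ makes $Z-X(v)$ standard Gaussian. Also, $X(v+\cdot)-X(v)$ has the law of $X$. Hence $\mathbb E[e^{\ell(v)}G(R^v)]=\mathbb EG(R)$ for measurable $G\ge0$.

Write $\pi_R$ for the density built from $R$. Then $\pi_R(v)=e^{\ell(v)}\pi_R(0)=e^{\ell(v)}\pi_{R^v}(-v)$. Therefore
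$$\begin{aligned}\mathbb EG(R^{u_1},-u_1)&=\int\mathbb E\big[e^{\ell(v)}\pi_{R^v}(-v)\,G(R^v,-v)\big]dv\\&=\int\mathbb E\big[\pi_R(-v)\,G(R,-v)\big]dv=\mathbb EG(R,u_1).\end{aligned}$$
Given $R$ and $u_1$, the point $u_2-u_1$ has density $\pi_{R^{u_1}}$. This proves invariance under exchanging $0$ and $1$. Invariance under exchanging $1$ and $2$ is immediate. $\square$

In particular, $R_1$ is standard Gaussian. By polarization,
$$\langle g_1,g_2\rangle=\tfrac12(\psi_{01}+\psi_{02}-\psi_{12}).\tag{9}$$
Lemma 3, applied to (9) and to the same identity for $X_1\cdot X_2$, gives
$$\mathbb E\psi_{01}=2S_n(\psi)\quad(n>D+6),\qquad \mathbb EV=2\,\mathbb EX_1\cdot X_2.\tag{10}$$

We need two Gaussian facts under (5). The first is the Maurey–Pisier inequality [18]: a smooth function $G$ of a standard Gaussian vector satisfies $\|G-\mathbb EG\|_4\le C\|\nabla G\|_4$. The gradients of $\ell(u)$ in $Z$ and $W$ are $X(u)$ and $R(u)\otimes g(u)$, and those of $F$ are their posterior averages. Thus
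$$\|F-\mathbb EF\|_4^2\le C\,\big\|V+|R_1|^2\psi_{01}\big\|_2.\tag{11}$$
The second is integration by parts in $W$. Shifting $W$ in the direction $Z\otimes g(u)$ changes $\ell(v)$ at rate $(Z\cdot R(v))\langle g(u),g(v)\rangle$. Hence, for any bounded measurable function $\phi=\phi(\psi_{01})$,
$$\mathbb E[\phi\,T]=\mathbb E\Big[\phi\,\Big((Z\cdot R_1)\,\psi_{01}-(Z\cdot R_2)\,\langle g_1,g_2\rangle\Big)\Big].\tag{12}$$

Both (11) and (12) are finite-dimensional statements when Lebesgue measure is replaced by finitely many point masses. Riemann sums and dominated convergence extend them to a compact cube, on which $\sup|R|$ has all moments. Lemma 1 with $p>6$ then lets the cube increase to $\mathbb R^K$.

From now on, $\lesssim$ hides a factor of at most $e^{C/\varepsilon}$, and $C$ denotes absolute constants.

**Lemma 4.** *Under (5), $\|\psi_{01}\|_4\lesssim D/n$, $\|V\|_4\lesssim D$ and $\|F-\mathbb EF\|_4\lesssim\sqrt D$.*

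*Proof.* Let $\xi(u)=n\psi(u)/D$. By homogeneity, $\{\xi\le t\}$ has volume $\omega t^{D/2}$ for some $\omega\in(0,\infty)$. On $B=\{\xi\le1/4\}$,
$$\mathbb Ee^{-\ell(u)}=\mathbb Ee^{|X(u)|^2}=(1-2\psi(u))^{-n/2}\le e^{D/2}.$$
Jensen's inequality on $B$ gives
$$\mathbb E\,\pi(0)\le|B|^{-2}\int_B\mathbb Ee^{-\ell(u)}du\le4^D/\omega .$$

Put $m=\max(\varepsilon D,32)$, $p=m/4$ and $Y(u)=(1+\xi(u))^pe^{|X(u)|^2/16}$. By Lemma 3, $\mathbb E\sqrt{\pi(0)\pi(u_1)}\le\mathbb E\pi(0)$. Since $\sqrt{\pi(u)/\pi(0)}=e^{\ell(u)/2}$, the Cauchy–Schwarz inequality yields
$$\big(\mathbb E\sqrt{Y(u_1)}\big)^2\le\mathbb E\pi(0)\cdot\mathbb E\frac{Y(u_1)}{\sqrt{\pi(0)\pi(u_1)}}\le\frac{4^D}{\omega}\int\mathbb E\big[Y(u)e^{\ell(u)/2}\big]du .$$
Averaging $e^{\ell/2}$ over $Z$ gives $e^{-|X|^2/8}$. The integrand is therefore
$$(1+\xi)^p\Big(1+\frac{D\xi}{8n}\Big)^{-n/2}.$$
The second factor decreases with $n$, and $D+m\le\min(n,33D)$. So that factor is at most $e^{CD}(1+\xi)^{-(D+m)/2}$. Also, since $p\ge1$,
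$$\int(1+\xi)^{-D/2-p}\,du=\omega\,\frac D2\int_0^\infty t^{D/2-1}(1+t)^{-D/2-p}\,dt\le\omega .$$
The factor $\omega$, which carries all dependence on the geometry, cancels. We obtain
$$\mathbb E\big[(1+\xi(u_1))^{p/2}e^{V/32}\big]\le e^{CD}.$$
Since $p/2\ge\max(4,\varepsilon D/8)$, this gives $\|\xi(u_1)\|_4\le e^{8C/\varepsilon}$. It also gives $\|V\|_4\lesssim D$. The last claim follows from (11), because $\big\||R_1|^2\big\|_4\le Cn$. $\square$

**Lemma 5.** *For every $n>D$, $\mathbb ET=D$ and $\mathbb EV=2D$. Under (5), $\|T-D\|_4\lesssim D^{3/4}$.*

*Proof.* For $|t|\le1/2$, define $\ell_t$ and $F_t$ by replacing $X$ with $(1+t)X$. The field $(1+t)X$ has the law of $X\circ\delta_{1+t}$. A change of variables shows that $F_t$ has the law of $F-D\log(1+t)$. Hence
$$G_t=F_t-F+D\log(1+t)$$
has mean zero, and $\|G_t\|_4\le2\|F-\mathbb EF\|_4$.

Let $\Xi_t=\ell_t(u_1)-\ell(u_1)-(F_t-F)$, with $u_1$ still drawn from $\pi$. Then $\mathbb Ee^{\Xi_t}=1$. So $\mathbb E\Xi_t\le0$, and the positive part satisfies $\|\Xi_t^+\|_4\le C$.

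With $L=V-T$, we have $\ell_t(u_1)-\ell(u_1)=-tL-t^2V/2$. Since $t-\log(1+t)\le t^2$, it follows that
$$-t(L-D)\le\Xi_t+G_t+t^2(V/2+D).\tag{13}$$
Taking expectations and letting $t\to0$ from each side gives $\mathbb EL=D$. Under (5), we apply (13) with $t=\pm D^{-1/4}/2$. Lemma 4 then gives $\|L-D\|_4\lesssim D^{3/4}$.

Finally, $\ell(u_1)=\log\pi(u_1)-\log\pi(0)$, and by Lemma 3 both terms have the law of $-F$. Hence $\mathbb E\ell(u_1)=0$ and, under (5), $\|\ell(u_1)\|_4\lesssim\sqrt D$. The identities $T=L+2\ell(u_1)$ and $V=2L+2\ell(u_1)$ finish the proof. $\square$

*Proof of (6) and (7).* For $j=1,2$, let
$$\Delta_j=Z\cdot R_j-(n-D)=(|Z|^2-n)-(Z\cdot X_j-D).$$
By Lemma 5, $\mathbb E\Delta_j=0$ and $\|\Delta_j\|_4\lesssim\sqrt n+D^{3/4}$.

Exchanging the indices $0$ and $1$ fixes $\phi(\psi_{01})$ and exchanges $\psi_{02}$ with $\psi_{12}$. By (9), $\mathbb E[\phi\langle g_1,g_2\rangle]=\frac12\mathbb E[\phi\psi_{01}]$. So (12) becomes
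$$\mathbb E\Big[\phi\Big(\frac{n-D}2\,\psi_{01}-D\Big)\Big]=\mathbb E\Big[\phi\,\big(T-D-\Delta_1\psi_{01}+\Delta_2\langle g_1,g_2\rangle\big)\Big].$$
By Lemmas 4 and 5, the factor multiplying $\phi$ on the right has $L^2$ norm
$$\lesssim D^{3/4}+(\sqrt n+D^{3/4})D/n\lesssim D^{3/4}.$$
Bounded functions are dense among square-integrable functions of $\psi_{01}$. Therefore
$$\Big\|\frac{n-D}2\,\psi_{01}-D\Big\|_2\lesssim D^{3/4}.\tag{14}$$
The same bound holds for $\psi_{02}$ and $\psi_{12}$. Now (9) and (8) give (7).

For the mean, take $\phi=1$ in (12). Exchanging $0$ and $2$ fixes $Z\cdot R_2=R_0\cdot R_2$ and exchanges $\psi_{01}$ with $\psi_{12}$. By (9),
$$\mathbb E\big[(Z\cdot R_2)\langle g_1,g_2\rangle\big]=\tfrac12\mathbb E\big[(Z\cdot R_2)\psi_{02}\big]=\tfrac12\mathbb E\big[(Z\cdot R_1)\psi_{01}\big].$$
Together with $\mathbb ET=D$ and (10), this gives the exact identity
$$D=\tfrac12\,\mathbb E\big[(Z\cdot R_1)\psi_{01}\big]=(n-D)\,S_n(\psi)+\tfrac12\operatorname{Cov}(\Delta_1,\psi_{01}).$$
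By (14) and $n-D\ge\varepsilon n/2$,
$$|\operatorname{Cov}(\Delta_1,\psi_{01})|\lesssim\frac{(\sqrt n+D^{3/4})D^{3/4}}{n-D}\lesssim\frac D{\sqrt n}.$$
This proves (6). $\square$

### 4.3. General Families and Optimality

*Proof of Theorem 2.* Part (a) follows from (8) and Lemma 2. In the mismatch case, we use
$$\sigma^{-2}\mathbb E\|\hat f-y\|^2=\mathbb E\langle g_1,g_2\rangle-2\mathbb E\langle\gamma,g_1\rangle+1.$$
Part (b) follows from (8), Lemma 2, (10) and Lemma 5.

For (c), restrict the family to $Q$ and use (3) with $\Theta=Q$. This is the Bayes estimator for the uniform prior, so it minimizes the average MSE. Lemma 1 holds uniformly over $\theta\in Q$ and $\sigma\le1$. By dominated convergence, we may average the limits in (a) and (b) over $Q$. Averaging (a) gives the first lower bound.

Next let $n\ge D$, and suppose that $\tilde f$ has average MSE $\lambda\sigma^2<\infty$. Take one further independent measurement $M'=W'f_\theta+\sigma z'$. The predictor
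$$\frac{W'\tilde f+\lambda M'}{1+\lambda}$$
of $W'f_\theta$ has MSE $\sigma^2\lambda/(1+\lambda)$. The best predictor is the posterior mean from all $n+1$ measurements. By (b) and symmetry among the measurements, its MSE is $\sigma^2(D+o(1))/(n+1)$. Hence $\lambda\ge D/(n+1-D)-o(1)$.

Finally, let $n<D$. By (1), the parameters whose signals lie in a given ball of radius $r\sigma$ have volume $O((r\sigma)^D)$. Given $W$ and $\theta$, the density of $M$ is at most $\sigma^{-n}$. Integrating first over $\theta$ and then over $M$, we find for fixed $r$ and $b$ that
$$\Pr\big(\|\tilde f-f_\theta\|\le r\sigma,\ |M|\le b\big)=O(b^nr^D\sigma^{D-n})\to0 .$$
The vectors $M$ are tight as $\sigma\to0$, so $\|\tilde f-f_\theta\|/\sigma\to\infty$ in probability. $\square$

*Proof of (4).* We saw in Section 4.1 that $\hat f$ has MSE $\sigma^2S_n(\psi)$ at every $\theta$. The minimax MSE is at least the Bayes MSE for the uniform prior on $\delta_a[0,1]^K$. In the coordinates of Section 4.1, this Bayes problem is the same as the one on $[0,1]^K$ with noise level $\sigma/a$. The family restricted to $[0,1]^K$ is locally homogeneous with $\psi_\theta=\psi$. By Theorem 2(c), the lower limit of the Bayes MSE as $a\to\infty$ is at least $\sigma^2S_n(\psi)$. $\square$

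We note that the first limit in Theorem 2(a) also holds for pixelated images, for which $W$ is an ordinary Gaussian matrix. Replace $f_\theta$ by $P_\sigma f_\theta$, where the orthogonal projections $P_\sigma$ satisfy $\sup_\theta\|f_\theta-P_\sigma f_\theta\|=o(\sigma)$. This changes $g$ by $o(1)$ uniformly and does not enlarge its increments, so the proofs of Lemmas 1 and 2 still apply.

## 5. CONCLUSION

Under condition (5), the optimal MSE from $n$ Gaussian measurements is $\sigma^2D/(n-D)$, up to a relative error $O_\varepsilon(n^{-1/2})$. This holds at all noise levels for homogeneous families, and in the small-noise limit for locally homogeneous ones. For the edge families of Section 3, $D=2K$, whatever the shapes and motions of the edges. Passing to a polynomial feature space leaves this number unchanged.

We have assumed that the family and the noise level are known, and the estimator requires a $K$-dimensional integral. It remains open whether the same error can be reached in time polynomial in $K$ for general coupled edges. We also do not know how close $n$ can come to $D$ before the formula fails.

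## 6. REFERENCES

[1] H. Qi and S. Hughes, "Using the kernel trick in compressive sensing: Accurate signal recovery from fewer measurements," in *Proc. IEEE ICASSP*, 2011.

[2] D. L. Donoho and C. Grimes, "Image manifolds which are isometric to Euclidean space," *J. Math. Imaging Vision*, vol. 23, 2005.

[3] M. B. Wakin, D. L. Donoho, H. Choi, and R. G. Baraniuk, "The multiscale structure of non-differentiable image manifolds," in *Proc. SPIE Wavelets XI*, 2005.

[4] A. Eftekhari and M. B. Wakin, "New analysis of manifold embeddings and signal recovery from compressive measurements," *Appl. Comput. Harmon. Anal.*, vol. 39, 2015.

[5] A. Jalal, S. Karmalkar, A. G. Dimakis, and E. Price, "Instance-optimal compressed sensing via posterior sampling," in *Proc. ICML*, 2021.

[6] K. Barański, Y. Gutman, and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, vol. 33, 2020.

[7] R. C. Dalang, C. Mueller, and Y. Xiao, "Polarity of points for Gaussian random fields," *Ann. Probab.*, vol. 45, 2017.

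[8] Y. Hakiki, C. Y. Lee, and Y. Xiao, "Polarity of points for Gaussian random fields in critical dimension," arXiv:2604.08129, 2026.

[9] S. Oymak, C. Thrampoulidis, and B. Hassibi, "The squared-error of generalized LASSO: A precise analysis," in *Proc. Allerton Conf.*, 2013.

[10] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[11] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[12] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[13] M. Gabrié et al., "Entropy and mutual information in models of deep neural networks," in *Proc. NeurIPS*, 2018.

[14] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

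[15] H. Rubin and K.-S. Song, "Exact computation of the asymptotic efficiency of maximum likelihood estimators of a discontinuous signal in a Gaussian white noise," *Ann. Statist.*, vol. 23, 1995.

[16] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[17] B. Kirchheim, "Rectifiable metric spaces: Local structure and regularity of the Hausdorff measure," *Proc. Amer. Math. Soc.*, vol. 121, 1994.

[18] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206, Springer, 1986.
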